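\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\ol}[1]{\overline{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title{Flat Charts Through Stops and Reversals of Two-Input Chained Systems, and Application to the Non Holonomic Car}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the intrinsic flatness singularities of the two-input chained system with $n\geq 4$ states. Its classical flat outputs are singular wherever the driving input $u$ vanishes. For every $\mu\geq1$, we construct a single real analytic flat output which is regular on the whole set where $u$ vanishes to order at most $\mu$. No input is added and time is not rescaled. Conversely, any smooth flat output at a zero of $u$ of multiplicity at least $\mu$ involves derivatives of the state of order at least $\mu(n-3)$. The intrinsic singularities are therefore exactly the points where $u$ and all its derivatives vanish, and no finite family of flat outputs of finite order covers their complement. In particular, the non holonomic car is flat at every stop or reversal of finite order. Such points had been classified as intrinsically singular by Kaminski, L\'evine and Ollivier.
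\end{abstract}

\section{Introduction}

A control system is differentially flat if its trajectories correspond one to one, by formulas involving no integration, to free functions of time called flat outputs \cite{FLMR95,FLMR99}. A standard example is the two-input chained system with $n\geq3$ states,
\begin{equation}\label{chained}
\dot x_0=u,\qquad \dot x_i=u\,x_{i+1}\quad(1\leq i\leq n-2),\qquad \dot x_{n-1}=v .
\end{equation}
It is the local model, at generic points, of flat driftless systems with two inputs \cite{MR94}, and it describes the car with trailers \cite{Sor93}. The pair $(x_0,x_1)$ is a flat output, since $x_{i+1}=\dot x_i/\dot x_0$. These formulas break down when $u=0$, that is, each time the vehicle stops or reverses. The usual remedy is to cut the trajectory at these instants and to parametrize each piece by arc length \cite{RFLM93}.

Kaminski, L\'evine and Ollivier \cite{KLO18} asked when such a failure is due to the system and when it is due to the choice of flat output. They call a singularity \emph{intrinsic} if no flat output is regular there, and \emph{apparent} otherwise. They prove that the points where the variational system is not hyper-regular are intrinsic singularities. For the car, they conclude that all points of zero velocity are intrinsic, so that their atlas of flat outputs cannot be enlarged.

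Other results point in the same direction. Li and Respondek \cite{LR12} described all the flat outputs of \eqref{chained} that depend on the state alone. For $n\geq4$, all of them are singular on $\{u=0\}$ (see also \cite[Proposition 1]{LNR}). The sequels to \cite{KLO18} give sufficient conditions of flatness for systems with $n-1$ inputs \cite{KLO20}, and for flat outputs chosen among the state variables \cite{KO24}. We know of no published flat output of \eqref{chained}, with $n\geq4$, at a point where $u=0$.

We determine exactly how far the atlas can be enlarged. For $\mu\geq 0$, let
\[
\U_\mu=\{(u,\dot u,\dots,u^{(\mu)})\neq0\}.
\]
Thus $\U_0$ is the domain of the classical flat output, $\U_1$ contains the simple reversals, $\U_2$ contains the stops of the type $u=t^2$, and so on. Our results are the following.
\begin{itemize}
\item For all $n\geq3$ and $\mu\geq1$, system \eqref{chained} has a time-invariant real analytic flat output on the whole of $\U_\mu$ (Theorem~\ref{charts:th}).
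\item For $n\geq4$, a smooth flat output at a point outside $\U_{\mu-1}$ involves derivatives of the state of order at least $\mu(n-3)$ (Theorem~\ref{lower:th}).
\end{itemize}
Hence, for $n\geq4$, the set of intrinsic singularities is $\{u=\dot u=\ddot u=\dots=0\}$, which has infinite codimension. That these points are singular also follows from the known necessary conditions of controllability \cite{KLO18,KLO20,Oll22}. The new facts are that there are no others, and that the order of the flat outputs must grow with the multiplicity.

Let us describe the construction. After a change of coordinates, \eqref{chained} is linear in all its variables except one, denoted by $a$, which is a positive multiple of $u$. Controllable linear time-varying systems with analytic coefficients and at least two inputs have flat outputs without singularities. Quadrat and Robertz \cite{QR07} deduced this from Stafford's theorem \cite{Sta78} and its analytic counterpart, and we borrow from this theory the idea of exchanging generators by elementary operations. The linear result does not apply here, because only one input is left once $a$ is given. The second degree of freedom has to be $a$ itself, and changing $a$ changes the coefficients of the system.

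We get around this by translating a function $\xi(a)$ which has a pole of high order at $a=0$. Such a translation preserves the coefficients modulo a high power of $a$. The main step (Proposition~\ref{pole:prop}) provides linear differential operators which cancel the pole of $\xi(a)$, and whose coefficients involve only $a,\dots,a^{(\mu)}$, however high the order of the pole is. Through these operators, $\xi(a)$ serves as the missing input.

Section~\ref{setting:sec} fixes the language and introduces a class of triangular systems. Their flatness is proved in Section~\ref{flat:sec}. Section~\ref{chained:sec} contains the two theorems on chained systems. Section~\ref{car:sec} applies them to the car, and Section~\ref{concl:sec} lists some open questions.

\section{Lie-B\"acklund Charts and Triangular Systems}\label{setting:sec}

\subsection{Charts and Intrinsic Singularities}

We write $\ol y=(y,\dot y,\ddot y,\dots)\in\R^k_\infty$ for the infinite jet of $y\in\R^k$, and we use the product topology. As in \cite{KLO18}, \emph{every smooth or analytic function depends on finitely many coordinates}. Analytic means real analytic.

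A system with state $x\in X$ and inputs $(u,v)$ is considered on the manifold $X\times\R^2_\infty$, with coordinates $(x,\ol u,\ol v)$. The total time derivative, or Cartan field, is denoted by $\tau$, and $F^{(j)}=\tau^jF$. Once a point $p$ is fixed, every function $F$ defines a formal series
\begin{equation}\label{series}
F(t)=\sum_{j\geq0}F^{(j)}(p)\,\frac{t^j}{j!}\in\R[[t]].
\end{equation}
This is a ring homomorphism which transforms $\tau$ into $d/dt$.

\begin{definition}[after \cite{KLO18,KLO20}]
A \emph{chart} is an open set $\U$ together with a pair $h=(h_1,h_2)$ of smooth functions on $\U$, such that $\ol h$ is a bijection from $\U$ onto an open subset of $\R^2_\infty$ whose inverse has smooth components. We then call $h$ a \emph{flat output} on $\U$, and at each point of $\U$. Its \emph{order} is the least $q\geq0$ such that $h$ is a function of $x,\dot x,\dots,x^{(q)}$. A point which lies in no chart is an \emph{intrinsic singularity}.
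\end{definition}

The chart is called analytic if $h$ and the components of the inverse are analytic.

\subsection{Triangular Systems}

An integer $\mu\geq1$ is fixed until the end of Section~\ref{flat:sec}. Let
\[
\Omega=\{\ol a\in\R_\infty\mid (a,\dot a,\dots,a^{(\mu)})\neq0\},
\]
and let $\A$ be the ring of analytic functions on $\Omega$. By \eqref{series}, the points of $\Omega$ are the formal series $a(t)$ of valuation at most $\mu$.

An \emph{operator} is a finite sum $L=\sum_j\ell_j\tau^j$ with $\ell_j\in\A$, the coefficients being written on the left. Its \emph{degree} is its degree in $\tau$. It has \emph{height} at most $d$ if all the $\ell_j$ depend on $a,\dots,a^{(d)}$ only. The same words are used for matrices of operators, and for functions, seen as operators of degree zero. Right multiplication by $\tau$ does not change the height. At every point of $\Omega$, operators act linearly on $\R[[t]]$.

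\begin{definition}
A \emph{triangular system} of size $k\geq0$ is a system
\begin{equation}\label{triang}
\Phi z=Ew+r,\qquad \Phi=aI_k-\Gamma,
\end{equation}
in the unknowns $a$, $w$ and $z=(z_1,\dots,z_k)^{\top}$. Here $\Gamma$ is a strictly lower triangular matrix of operators, $E$ is a column of operators and $r\in\A^k$. Its \emph{solution set} is the subset of $\Omega\times\R^{k+1}_\infty$ where \eqref{triang} and all its time derivatives hold.

The system is \emph{regular} if, at every point of $\Omega$, the linear map
\begin{equation}\label{onto}
\R[[t]]^{k+1}\longrightarrow\R[[t]]^k,\qquad (z,w)\longmapsto\Phi z-Ew
\end{equation}
is onto. When $\Phi$ is fixed, we also say that the column $E$ is regular.
\end{definition}

The system of size $0$ has no equation, and its solution set is $\Omega\times\R_\infty$.

The matrix $\Phi$ has the inverse $\sum_{i<k}(a^{-1}\Gamma)^ia^{-1}$, with coefficients in $\A[1/a]$. By the Leibniz rule, right multiplication by a high power of $a$ clears the denominators. Thus there are an integer $c\geq1$ and a matrix of operators $\Psi$ such that
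\begin{equation}\label{Psi}
\Phi\Psi=a^cI_k .
\end{equation}
We set $\kappa=\mu c$. The following two facts hold at every point of $\Omega$.
\begin{itemize}
\item[(a)] $\Phi$ is injective on $\R[[t]]^k$, since $a(t)\neq0$. A point of the solution set is therefore determined by $(\ol a,\ol w)$.
\item[(b)] The image of $\Phi$ contains $t^\kappa\R[[t]]^k$, by \eqref{Psi}. It is therefore enough to check the surjectivity of \eqref{onto} modulo $t^\kappa$.
\end{itemize}

Let $\B$ be the ring of analytic functions on $\Omega\times\R^{k+1}_\infty$. A \emph{substitution} is a tuple $(b,w',z'_1,\dots,z'_{k'})$ of elements of $\B$ such that $b$ is the product of $a$ by a positive element of $\B$. The series $a(t)$ and $b(t)$ then have the same valuation at every point. Hence a substitution, together with its time derivatives, maps $\Omega\times\R^{k+1}_\infty$ to $\Omega\times\R^{k'+1}_\infty$, and substitutions can be composed. For a function or an operator $L$, we write $L(\ol b)$ for the result of replacing $\ol a$ by $\ol b$ in its coefficients.

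\begin{definition}
Two triangular systems are \emph{equivalent} if there are substitutions inducing mutually inverse bijections between their solution sets.
\end{definition}

An equivalence is thus a global analytic Lie-B\"acklund isomorphism.

\section{Flatness of Regular Triangular Systems}\label{flat:sec}

We show that a regular system depends, up to equivalence, neither on $r$ nor on $E$. A suitable choice of $E$ will then lower its size.

\subsection{Particular Solutions}

\begin{proposition}\label{part:prop}
If \eqref{triang} is regular, there are $z^0\in\A^k$ and $w^0\in\A$ such that $\Phi z^0=Ew^0+r$. Consequently, \eqref{triang} is equivalent to $\Phi z=Ew$.
\end{proposition}

\begin{proof}
Let $P=(\Phi,-E)$, let $\delta$ be its degree, and let $\mathcal R=P\A^{k+1}$, a real subspace of $\A^k$. We prove by induction on $j$ that $\mathcal R$ contains $(a^{(j)})^{c_j}\A^k$ for some $c_j\geq1$. For $j=0$, this is \eqref{Psi}.

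Put $\psi=a^{(j)}$ and assume that $\psi^e\A^k\subset\mathcal R$. Write $J_ef=(f,\dot f,\dots,f^{(e-1)})$. There is a matrix $\Theta$ with entries in $\A$ such that
\[
J_e(Pf)=\Theta\,J_{e+\delta}f
\]
for all $f$. By regularity, $\Theta$ has full row rank at every point. It therefore has the analytic right inverse $\Theta^+=\Theta^{\top}(\Theta\Theta^{\top})^{-1}$.

Given $g\in\A^k$, put $(\gamma_0,\dots,\gamma_{e+\delta-1})=\Theta^+J_eg$ and define
\[
f_0=0,\qquad f_{i+1}=f_i+\frac{\psi^i}{i!\,\dot\psi^{\,i}}\bigl(\gamma_i-f_i^{(i)}\bigr),\qquad f=f_{e+\delta}.
\]
On the set $H=\{\psi=0,\ \dot\psi\neq0\}$, the $i$th correction does not change the derivatives of order less than $i$, and it makes the derivative of order $i$ equal to $\gamma_i$. Hence $J_e(Pf-g)=0$ on $H$.

The map $g\mapsto f$ is a linear differential operator with coefficients in $\A[1/\dot\psi]$. There is thus an integer $e'$ such that $f\in\A^{k+1}$ whenever $g\in\dot\psi^{\,e'}\A^k$. For such a $g$, we claim that $Pf-g$ is divisible by $\psi^e$. Indeed, suppose that $Pf-g=\psi^ig_1$ with $i<e$ and $g_1\in\A^k$. The $i$th derivative of this function equals $i!\,\dot\psi^{\,i}g_1$ on $H$, so $g_1$ vanishes on $H$. The function $\psi$ is a coordinate and $H$ is dense in $\{\psi=0\}$, so $\psi$ divides $g_1$. The claim follows by induction on $i$. It gives $g\in\mathcal R$, which completes the induction on $j$.

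The function $\sum_{j\leq\mu}(a^{(j)})^{2c_j}$ does not vanish on $\Omega$, whence $\mathcal R=\A^k$. The equivalence is the translation of $(z,w)$ by $-(z^0,w^0)$.
\end{proof}

\subsection{Operators of Bounded Height That Cancel a Pole}\label{pole:sec}

Let $N\geq\mu$ be an integer and put
\[
\xi(a)=a^{-N}-a^N .
\]
The vector field
\[
\frac1{\xi'(a)}\,\frac{\partial}{\partial a}=-\frac{a^{N+1}}{N(1+a^{2N})}\,\frac{\partial}{\partial a}
\]
is analytic and bounded on $\R$. Its flow $\beta(a,\eta)$, at time $\eta$, is thus defined and analytic on $\R^2$. It fixes $a=0$, and $\beta(a,\eta)/a$ is analytic and positive. Integrating the vector field, we see that $\beta(a,\eta)-a$ is divisible by $a^{N+1}$. Moreover,
\begin{equation}\label{transl}
\xi(\beta(a,\eta))=\xi(a)+\eta\qquad(a\neq0).
\end{equation}

Put $M=(\mu+1)N+1$. With an indeterminate $s$, define
\[
\hat a=\sum_{i=0}^{\mu}a^{(i)}\frac{s^i}{i!},\qquad
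\hat a^{\,M}=\sum_{l=0}^{\mu M}p_l\,s^l,\qquad
\Lambda_l=\sum_{i=0}^{l}\frac{p_{l-i}}{i!}\,\tau^i\quad(0\leq l\leq\mu M).
\]
The operators $\Lambda_l$ have height at most $\mu$, whatever $N$ is.

\begin{proposition}\label{pole:prop}
Let $0\leq l\leq\mu M$.
\begin{itemize}
\item[(i)] The function $V_l=\Lambda_l(\xi(a))$ has no pole, that is, $V_l\in\A$.
\item[(ii)] If $\eta\in\B$ and $b=\beta(a,\eta)$, then
\[
V_l(\ol b)\equiv V_l(\ol a)+\Lambda_l(\ol a)\,\eta\pmod{a^{N+1-\mu}\B}.
\]
\item[(iii)] With $\sigma=\sum_lp_l^2$, which does not vanish on $\Omega$, we have the operator identity
\begin{equation}\label{unit}
1=\sum_{l=0}^{\mu M}\ \sum_{j=0}^{l}\frac{(-1)^jp_l}{j!\,\sigma}\,\Lambda_{l-j}\,\tau^j .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
The map $Tf=\sum_if^{(i)}s^i/i!$ is a ring homomorphism from $\B[1/a]$ to $\B[1/a][[s]]$, and it sends $\B$ into $\B[[s]]$. If $[s^l]$ denotes the coefficient of $s^l$, then
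\[
\Lambda_lf=[s^l]\bigl(\hat a^{\,M}\,Tf\bigr).
\]
Let $\mathfrak I$ be the ideal of $\B[[s]]$ generated by $Ta$ and $s^{\mu+1}$. It contains $\hat a$. Since $a$ divides $b$, it also contains $Tb$, hence the truncation $\hat b=\sum_{i\leq\mu}b^{(i)}s^i/i!$. We claim that
\begin{equation}\label{key}
[s^l]\bigl(G\;T\xi(b)\bigr)\in\B\qquad\text{for all }G\in\mathfrak I^{M-1}\text{ and }l\leq\mu M .
\end{equation}
The ideal $\mathfrak I^{M-1}$ is generated by the series $(Ta)^i\,s^{(\mu+1)(M-1-i)}$, $0\leq i\leq M-1$. If $i\geq N$, then $(Ta)^i\,T\xi(b)=T(a^i\xi(b))$ belongs to $\B[[s]]$, because $b/a$ is invertible in $\B$. If $i<N$, the exponent of $s$ is at least $(\mu+1)(M-N)=\mu M+1$, so this generator does not contribute to the coefficient of $s^l$. This proves \eqref{key}.

Taking $\eta=0$ and $G=\hat a^{\,M}$ in \eqref{key} gives (i).

By \eqref{transl}, we have
\[
V_l(\ol b)-V_l(\ol a)-\Lambda_l(\ol a)\,\eta=[s^l]\Bigl(\bigl(\hat b^{\,M}-\hat a^{\,M}\bigr)\,T\xi(b)\Bigr).
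\]
Now $\hat b^{\,M}-\hat a^{\,M}=(\hat b-\hat a)\,G$, where $G=\sum_{i<M}\hat a^{\,i}\,\hat b^{\,M-1-i}\in\mathfrak I^{M-1}$. As $a^{N+1}$ divides $b-a$, the coefficients of $\hat b-\hat a$ lie in $a^{N+1-\mu}\B$. Thus (ii) follows from \eqref{key}.

Finally, $\hat a$ is a nonzero polynomial at every point of $\Omega$, so $\sigma>0$. The binomial formula gives $\sum_{j\leq l}\Lambda_{l-j}(-\tau)^j/j!=p_l$. Multiplying on the left by $p_l/\sigma$ and summing over $l$, we get (iii).
\end{proof}

\subsection{Changing the Column}

Fix $\Phi$, and let $c$ and $\Psi$ be as in \eqref{Psi}. Let $d\geq\mu$ be a bound on the height of $\Phi$. We apply Section~\ref{pole:sec} with
\[
N=c+d .
\]
A column of operators is called \emph{elementary} if it has the form $g\Lambda_l\tau^j$, where $g\in\A^k$ has height at most $d$, $0\leq l\leq\mu M$ and $j\geq0$. Elementary columns have height at most $d$.

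\begin{proposition}\label{move:prop}
Let $E$ and $E'$ be regular columns of height at most $d$ and of arbitrary degrees. If $E'-E$ is elementary, the systems $\Phi z=Ew$ and $\Phi z=E'w$ are equivalent.
\end{proposition}

\begin{proof}
Write $E'=E+g\Lambda_l\tau^j$ and put $r=gV_l$, which belongs to $\A^k$ by Proposition~\ref{pole:prop}(i). By Proposition~\ref{part:prop}, it is enough to prove the equivalence of the two systems $R'(a,w,z)=0$ and $R(b,w,z')=0$, where
\begin{align*}
R'(a,w,z)&=E'(\ol a)w+r(\ol a)-\Phi(\ol a)z,\\
R(b,w,z')&=E(\ol b)w+r(\ol b)-\Phi(\ol b)z' .
\end{align*}
We relate $a$ and $b$ by the mutually inverse formulas
\[
b=\beta(a,w^{(j)}),\qquad a=\beta(b,-w^{(j)}).
\]

For $i\leq d$, the difference $b^{(i)}-a^{(i)}$ is divisible by $a^{N+1-d}$, hence by $a^c$. It follows that $F(\ol b)-F(\ol a)$ is divisible by $a^c$ for every $F\in\A$ of height at most $d$. Indeed, this needs to be checked only near the points where $a=0$, and there it is Hadamard's lemma. This applies to $g$ and to the coefficients of $\Phi$ and $E$. Together with Proposition~\ref{pole:prop}(ii), it gives
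\[
r(\ol b)\equiv r(\ol a)+g(\ol a)\Lambda_l(\ol a)\,w^{(j)}\pmod{a^c\B^k}.
\]
Therefore
\[
\Delta(a,w,z)=R(b,w,z)-R'(a,w,z)
\]
is divisible by $a^c$ in $\B^k$, and thus also by $b^c$. The two formulas
\[
z'=z+\Psi(\ol b)\bigl(b^{-c}\Delta(a,w,z)\bigr),\qquad
z=z'-\Psi(\ol a)\bigl(a^{-c}\Delta(a,w,z')\bigr)
\]
then define substitutions $(a,w,z)\mapsto(b,w,z')$ and $(b,w,z')\mapsto(a,w,z)$. By \eqref{Psi}, each of them satisfies $R(b,w,z')=R'(a,w,z)$ identically, so it maps one solution set into the other. Both composites fix the jets of the first two variables. By fact (a), they are the identity on the solution sets.
\end{proof}

\begin{proposition}\label{column:prop}
The column $C=(1,\tau^{\kappa},\tau^{2\kappa},\dots,\tau^{(k-1)\kappa})^{\top}$ is regular. Any two regular triangular systems with the same matrix $\Phi$ are equivalent.
\end{proposition}

\begin{proof}
Modulo $t^\kappa$, the components of $Cw$ depend on disjoint blocks of $\kappa$ coefficients of the series $w$, and can be prescribed arbitrarily. Hence $C$ is regular, by fact (b).

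For the second assertion we may assume that $r=0$ in both systems. Let $E$ and $E'$ be their columns. Choose $d\geq\mu$ bounding the heights of $\Phi$, $E$ and $E'$. This determines $N$ and $M$. Multiply \eqref{unit} on the left by a column of functions and on the right by a power of $\tau$. We see that every column of height at most $d$ and degree at most $e$ is a finite sum of elementary columns of degree at most $e+\mu M$.

Let $e\geq0$ bound the degrees of $E$ and $E'$, and put $\delta=e+\mu M$ and $S=\delta+\kappa$. We claim that a column
\begin{equation}\label{split}
E_1+E_2\tau^S,\qquad \deg E_1\leq\delta,
\end{equation}
is regular as soon as one of $E_1$, $E_2$ is regular. Indeed, write $w=w_1+w_2$, where $w_1$ is a polynomial of degree less than $S$ and $w_2\in t^S\R[[t]]$. Then $E_1w_2\equiv0$ modulo $t^\kappa$, and
\[
(E_1+E_2\tau^S)w\equiv E_1w_1+E_2w_2^{(S)}\pmod{t^\kappa}.
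\]
The series $w_2^{(S)}$ is arbitrary and independent of $w_1$. So the image of \eqref{split} modulo $t^\kappa$ is the sum of the images of $E_1$ and $E_2$, and the claim follows from fact (b).

We now follow the path
\[
E\ \longrightarrow\ E+C\tau^S\ \longrightarrow\ E'+C\tau^S\ \longrightarrow\ E',
\]
adding one elementary column at a time. On the first and third legs, we decompose $\pm C$ into elementary columns and multiply each of them on the right by $\tau^S$. The intermediate columns have the form \eqref{split} with $E_1=E$ or $E_1=E'$. On the second leg, we decompose $E'-E$ into elementary columns of degree at most $\delta$. The intermediate columns have the form \eqref{split} with $E_2=C$. All these columns are regular and have height at most $d$, so Proposition~\ref{move:prop} applies to every step.
\end{proof}

\begin{theorem}\label{triang:th}
Every regular triangular system is equivalent to the system of size $0$. In other words, its solution set is mapped onto $\Omega\times\R_\infty$ by a global analytic Lie-B\"acklund isomorphism, defined by a pair $(b,y)$ with $b/a$ analytic and positive.
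\end{theorem}

\begin{proof}
We argue by induction on the size $k$. If $k\geq1$, Proposition~\ref{column:prop} allows us to replace the system by $\Phi z=Cw$. Its first equation is $az_1=w$. Eliminating $w$ gives an equivalence with
\[
az_i-\sum_{2\leq j<i}\Gamma_{ij}z_j=\bigl(\Gamma_{i1}+\tau^{(i-1)\kappa}\circ a\bigr)z_1,\qquad 2\leq i\leq k .
\]
This is a triangular system of size $k-1$, in which $z_1$ plays the role of $w$. It is regular, as one sees by applying the surjectivity of $(z,w)\mapsto\Phi z-Cw$ to vectors whose first component is zero.
\end{proof}

\section{Intrinsic Singularities of Chained Systems}\label{chained:sec}

\subsection{One Chart for Each Multiplicity}

\begin{theorem}\label{charts:th}
For all $n\geq3$ and $\mu\geq1$, the set $\U_\mu\subset\R^n\times\R^2_\infty$ is the domain of an analytic chart $(b,y)$ of system \eqref{chained}, in which $b/u$ is analytic and positive.
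\end{theorem}

\begin{proof}
Put
\[
a=ue^{-x_1},\qquad
Y=e^{x_1}\Bigl(\frac{\partial}{\partial x_0}+\sum_{i=1}^{n-2}x_{i+1}\frac{\partial}{\partial x_i}\Bigr),\qquad
z_i=Y^ix_0\quad(0\leq i\leq n-1).
\]
Then $z_0=x_0$ and $z_1=e^{x_1}$. By induction, $z_i=e^{ix_1}\bigl(x_i+\pi_i(x_2,\dots,x_{i-1})\bigr)$ for $2\leq i\leq n-1$, where $\pi_i$ is a polynomial. Hence $x\mapsto(z_0,\dots,z_{n-1})$ is an analytic diffeomorphism from $\R^n$ onto $\{z_1>0\}$. In these coordinates, \eqref{chained} reads
\begin{equation}\label{bilinear}
az_i=\dot z_{i-1}\qquad(1\leq i\leq n-1),
\end{equation}
together with $\dot z_{n-1}=a\,Yz_{n-1}+e^{(n-1)x_1}v$, which determines $v$.

Equations \eqref{bilinear} form a triangular system of size $n-1$, with $w=z_0$. It is regular: to solve $az_i-\dot z_{i-1}=r_i$ in formal series, take $z_{n-1}=0$ and integrate successively for $z_{n-2},\dots,z_0$. The series $a(t)$ and $u(t)$ have the same valuation, so $\U_\mu$ is identified with the part $\{z_1>0\}$ of the solution set of \eqref{bilinear}.

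By Theorem~\ref{triang:th}, this solution set is isomorphic to $\Omega\times\R_\infty$, and $z_1$ becomes an analytic function of $(\ol b,\ol y)$. The pair $(b,y)$ therefore maps $\U_\mu$ isomorphically onto the open set $\{\ol b\in\Omega,\ z_1(\ol b,\ol y)>0\}$.
\end{proof}

\subsection{A Lower Bound on the Order of Flat Outputs}

The next proof uses the module of the linearized system at a point, as in \cite{Oll22}, and a standard count of ranks.

\begin{theorem}\label{lower:th}
Let $n\geq4$ and $\mu\geq1$, and let $p$ be a point where $u=\dot u=\dots=u^{(\mu-1)}=0$. Every smooth flat output of \eqref{chained} at $p$ has order $q\geq\mu(n-3)$.
\end{theorem}

\begin{proof}
Let $h$ be such a flat output. Let $\M$ be the free $\R[[t]]$-module with basis the $dx_i$, $du^{(j)}$ and $dv^{(j)}$. We regard the differential of a function as an element of $\M$, by replacing its coefficients with their series \eqref{series} at $p$. The derivation $\tau$ acts on $\M$ by the Leibniz rule and $\tau\,dF=d\dot F$.

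Since $h$ is a flat output, the $dh_i^{(j)}$ form another basis of $\M$. Call \emph{level} of a nonzero element of $\M$ the highest $j$ that occurs in its expansion on this basis. Applying $\tau$ raises the level by exactly one.

Let $\V_j$ be the submodule generated by the $dx_i$ and by the $du^{(i)}$, $dv^{(i)}$ with $i<j$. It has rank $n+2j$. Moreover $\tau\V_j\subset\V_{j+1}$ and $dh_1,dh_2\in\V_q$. We first show that
\begin{equation}\label{level}
\text{every nonzero element of $\V_0$ has level at most $n+q-2$.}
\end{equation}
Let $\zeta\in\V_0$ have level $\lambda$, and take $j\geq q+\lambda$. The module $\V_j$ contains the $2(j-q+1)$ elements $dh_i^{(l)}$ with $l\leq j-q$. It also contains the $q+\lambda$ elements $\tau^l\zeta$ with $j-q-\lambda<l\leq j$, whose levels are distinct and larger than $j-q$. All these elements are independent. Hence $2(j-q+1)+q+\lambda\leq n+2j$, which is \eqref{level}.

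Put $\omega_i=dx_i-x_{i+1}dx_0$ for $1\leq i\leq n-2$. From \eqref{chained},
\[
\tau\omega_i=u\,\omega_{i+1}\quad(i<n-2),\qquad \tau\omega_{n-2}=u\,dx_{n-1}-v\,dx_0 .
\]
The series $\alpha=x_0(t)-x_0(0)$ satisfies $\dot\alpha=u(t)$ and is divisible by $t^{\mu+1}$. Define
\[
\omega=\sum_{i=0}^{n-3}\frac{(-\alpha)^i}{i!}\,\omega_{i+1}.
\]
The sum giving $\tau\omega$ telescopes:
\[
\tau\omega=\frac{(-\alpha)^{n-3}}{(n-3)!}\,\bigl(u\,dx_{n-1}-v\,dx_0\bigr)\in t^{\nu}\V_0,\qquad \nu=(\mu+1)(n-3).
\]
The coefficient of $dx_1$ in $\omega$ is $1$, so $\omega\notin t\M$. Let $\rho$ be the level of $\omega$. Applying \eqref{level} to $\tau\omega$, we get $\rho\leq n+q-3$.

Write $\omega=\sum_{j=0}^{\rho}\chi_j\,dh^{(j)}$, with row vectors $\chi_j\in\R[[t]]^2$. Among the coefficients of $\tau\omega$ are $\chi_\rho$ and the $\dot\chi_j+\chi_{j-1}$, $1\leq j\leq\rho$, which are thus divisible by $t^\nu$. Suppose that $\nu>\rho$. By induction on $i$, the vector $\chi_{\rho-i}$ is then divisible by $t^{\nu-i}$ for $0\leq i\leq\rho$. This gives $\omega\in t\M$, a contradiction. Therefore
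\[
(\mu+1)(n-3)\leq\rho\leq n+q-3,
\]
that is, $q\geq\mu(n-3)$.
\end{proof}

\begin{corollary}\label{main:cor}
Let $n\geq4$.
\begin{itemize}
\item[(i)] The set of intrinsic singularities of \eqref{chained} is $\{\ol u=0\}$.
\item[(ii)] Every compact subset of its complement lies in one analytic chart. This applies to the jets of any smooth trajectory, on a compact time interval, along which $u$ has no zero of infinite order.
\item[(iii)] No finite family of charts covers this complement.
\end{itemize}
For $n=3$, the set of intrinsic singularities is $\{\ol u=\ol v=0\}$.
\end{corollary}

\begin{proof}
The open sets $\U_\mu$ increase and their union is $\{\ol u\neq0\}$. At a point where $\ol u=0$, Theorem~\ref{lower:th} applies for every $\mu$, so there is no flat output. With Theorem~\ref{charts:th}, this gives (i) and (ii). The orders of finitely many charts have a common bound $q$. By Theorem~\ref{lower:th}, these charts miss $\U_\mu\setminus\U_{\mu-1}$ as soon as $\mu(n-3)>q$, whence (iii).

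For $n=3$, the map $(x_0,x_1,x_2)\mapsto(x_2,\,x_0x_2-x_1,\,x_0)$ preserves the system and exchanges $u$ and $v$. Theorem~\ref{charts:th} thus covers all points where $\ol u\neq0$ or $\ol v\neq0$. At the remaining points, $\tau\omega_1=0$ in $\M$. This is impossible if there is a flat output, since $\tau$ then raises the level.
\end{proof}

\section{Applications: Stops and Reversals of the Non Holonomic Car}\label{car:sec}

\subsection{The Car with Its Steering Angle}

The model considered in \cite{KLO18} is
\begin{equation}\label{car}
\dot x=u\cos\theta,\qquad\dot y=u\sin\theta,\qquad\dot\theta=\frac ul\tan\varphi,
\end{equation}
where the inputs are the speed $u$ and the steering angle $\varphi\in(-\pi/2,\pi/2)$. On the set $\{|\theta|<\pi/2\}$, the functions
\[
(x_0,x_1,x_2,x_3)=\Bigl(x,\ y,\ \tan\theta,\ \frac{\tan\varphi}{l\cos^3\theta}\Bigr)
\]
define an analytic Lie-B\"acklund isomorphism with system \eqref{chained} for $n=4$, whose driving input is $u\cos\theta$. The other headings are reached by rotating the plane. Theorem~\ref{charts:th} and Corollary~\ref{main:cor} give the following result.

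\begin{corollary}
The intrinsic singularities of \eqref{car} are exactly the points where the speed and all its derivatives vanish. For every $\mu\geq1$ and every $\theta_0$, the set where $|\theta-\theta_0|<\pi/2$ and $(u,\dots,u^{(\mu)})\neq0$ is the domain of one analytic chart. No finite family of charts covers all the points where the car is flat.
\end{corollary}

\subsection{The Implicit Model}

The computations of \cite{KLO18} are made on the implicit equation
\[
F=\dot x\sin\theta-\dot y\cos\theta=0 .
\]
In the coordinates $(x,y,\tan\theta)$, this is system \eqref{chained} for $n=3$.\footnote{In \cite{KLO18}, the points where $\dot x=\dot y=0$ and $\dot\theta\neq0$ are discarded. What remains is not open in the set of solutions of $F=0$, so we keep these points. The car that cannot pivot is described by \eqref{car}.} By Corollary~\ref{main:cor}, its intrinsic singularities are the jets of the constant trajectories.

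Proposition 3 of \cite{KLO18} asserts instead that they form the set $\{\dot x=\dot y=0\}$. Its proof considers the matrix of the variational system,
\[
P(F)=\bigl(\,(\sin\theta)\tau,\ -(\cos\theta)\tau,\ A\,\bigr),\qquad A=\dot x\cos\theta+\dot y\sin\theta,
\]
and uses only the right inverse $(0,0,1/A)^{\top}$. There are other right inverses, since
\[
P(F)\,\bigl(A\sin\theta,\ -A\cos\theta,\ -\tau\bigr)^{\top}=\tau\circ A-A\tau=\dot A .
\]
That proposition must therefore be corrected.

The general inclusion theorem of \cite{KLO18} is not affected, and it is still an equality in this example. Indeed, along a constant trajectory $P(F)$ reduces to $\tau\circ(\sin\theta,-\cos\theta,0)$. This has no right inverse, so $P(F)$ is not hyper-regular there.

\begin{rem}
The simplest case, $n=3$ and $\mu=1$, can be checked by hand. The map $(x_0,x_1,x_2)\mapsto(x_0,\,x_1+u^3,\,x_2+3u\dot u)$ is a Lie-B\"acklund automorphism of \eqref{chained}. It changes $v$ into $v+3\dot u^2+3u\ddot u$. It thus sends a point where $u=v=0$ and $\dot u\neq0$ to a point where $v\neq0$, and there $(x_2,\,x_0x_2-x_1)$ is a flat output.
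\end{rem}

\subsection{Trailers and a Singular Goursat Structure}

Being an intrinsic singularity is a local property, invariant under static feedback. Corollary~\ref{main:cor}(i) therefore applies wherever a system is locally feedback equivalent to \eqref{chained} with $n\geq4$. This is the case of a car with any number of trailers, at configurations where no hitch or steering angle is a right angle \cite{Sor93}.

Our results also reach some points where there is no chained form. Consider the five-dimensional system in Kumpera--Ruiz normal form (see \cite{PR01})
\[
\dot x_0=\lambda v,\qquad\dot x_1=\lambda v\,x_2,\qquad\dot x_2=\lambda v\,x_3,\qquad\dot x_3=v,\qquad\dot\lambda=v' .
\]
Its singular locus is $\{\lambda=0\}$, and it has no flat output depending on the state alone at any point of this locus \cite{LR12}. On $\{v\neq0\}$, the formula $u=\lambda v$ identifies it with \eqref{chained} for $n=4$. It is therefore flat at every point where $v\neq0$ and $\ol\lambda\neq0$, including those above the singular locus.

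\section{Concluding Remarks}\label{concl:sec}

For two-input chained systems, every zero of finite order of the driving input is an apparent singularity, and one analytic chart covers all zeros up to a given order. With at least four states, the order of the flat outputs must grow at least linearly with the multiplicity of the zero and with the number of states.

We have not tried to minimize the order of the charts of Theorem~\ref{charts:th}, and we do not know whether the bound $\mu(n-3)$ is attained. Charts of small order would be needed for practical motion planning. We also leave open the determination of the intrinsic singularities of an arbitrary Goursat structure, where several singular hypersurfaces may meet.

\end{document}
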